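# A short convergence proof for inertial-relaxed primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oré, Mahey and Ocaña introduced three inertial-relaxed splitting algorithms, two of Gauss–Seidel type and one of Jacobi type, for minimizing a sum of three convex functions, one of them smooth, under a linear coupling constraint. We give one short proof of their convergence under the original hypotheses: finite dimension, existence of a saddle point, definiteness conditions on the scaling matrices, a bound on the step, and constant inertial and relaxation parameters in a prescribed region. After a linear change of variables, the three methods satisfy the same inclusion. One inequality then handles the gradient term, and one identity between sums of squares handles the inertia. No lifting, dualization or fixed point theorem is needed. The proof also covers the corner of the parameter region, which the original statements allow but their proof leaves out.

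**Keywords** Operator splitting, inertial methods, semidefinite preconditioning.

## 1 Introduction

This note concerns splitting methods for the convex model

$$\text{Minimize } f(x)+g(z)+h(x)\quad\text{subject to}\quad Ax+Bz=0. \tag{1}$$

Here $f$ and $g$ are proper, convex and lower semicontinuous on $\mathbb R^n$ and $\mathbb R^p$, and $A,B$ are matrices with $m$ rows. The function $h:\mathbb R^n\to\mathbb R$ is convex with a $(1/\beta)$-Lipschitz gradient, where $\beta>0$. Put

$$L(x,z,y):=\big(\partial f(x)+A^ty,\ \ \partial g(z)+B^ty,\ \ -Ax-Bz\big).$$

A *saddle point* of (1) is a triple $s^*=(x^*,z^*,y^*)$ such that

$$0\in L(s^*)+(\nabla h(x^*),0,0). \tag{2}$$

Extending the three-operator splitting of Davis and Yin [9] and the PD3O method of Yan [15], Oré, Mahey and Ocaña [13] proposed three algorithms for (2), called *MIRPD*. They use scaling matrices $M,V_1,V_2$, from which we form

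$$H:=V_1+A^tMA,\qquad K:=V_2+B^tMB.$$

Each algorithm is built on a step $\omega\mapsto\tilde\omega$, where $\omega=(x,z,y,r)$ in the first and $\omega=(x,z,y)$ in the other two.

▶ **Gauss–Seidel step, Form I** [13, (30)–(33)].

$$\begin{aligned}
\tilde x&=(\partial f+H)^{-1}\big(V_1(x-r)-A^t(y+MBz)\big)\\
\tilde y&=y+M(A\tilde x+Bz)\\
\tilde r&=H^{-1}\nabla h(\tilde x)\\
\tilde z&=(\partial g+K)^{-1}\big(V_2z-B^t(\tilde y+MA(\tilde x-\tilde r))\big)
\end{aligned}$$

▶ **Gauss–Seidel step, Form II** [13, (37)–(40)].

$$\begin{aligned}
\tilde z&=(\partial g+K)^{-1}\big(V_2z-B^t(y+MAx)\big)\\
\tilde y&=y+M(Ax+B\tilde z)\\
\eta&=H^{-1}(V_1x-A^tMB\tilde z)\\
\tilde x&=(\partial f+H)^{-1}\big(H\eta-A^t\tilde y-\nabla h(\eta)\big)
\end{aligned}$$

▶ **Jacobi step** [13, (44)–(47), with $V_1=R_1+A^tMA$ and $V_2=R_2+B^tMB$].

$$\begin{aligned}
\eta&=H^{-1}(V_1x-A^tMBz)\\
\tilde x&=(\partial f+H)^{-1}\big(H\eta-A^ty-\nabla h(\eta)\big)\\
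\tilde z&=(\partial g+K)^{-1}\big(V_2z-B^t(y+MAx)\big)\\
\tilde y&=y+M(A\tilde x+B\tilde z)
\end{aligned}$$

Given $\omega^{-1}$ and $\omega^0$, the algorithm iterates

$$\omega_w^k=\omega^k+\lambda(\omega^k-\omega^{k-1}),\qquad \omega^{k+1}=(1-\rho)\,\omega_w^k+\rho\,\tilde\omega^k, \tag{3}$$

where $\tilde\omega^k$ is the result of the step applied to $\omega_w^k$ (it carries the index $k+1$ in [13]). We work under two hypotheses.

**A1.** The matrices $M,V_1,V_2$ are symmetric, $V_1,V_2$ are positive semidefinite, and $M,H,K$ are positive definite. For the Jacobi step, $R_1=V_1-A^tMA$ and $R_2=V_2-B^tMB$ are also positive semidefinite.

**A2.** We have $\tau:=\|H^{-1}\|<4\beta$. With $\alpha:=2\beta/(4\beta-\tau)$, the parameters satisfy

$$0\le\lambda<1,\qquad 0<\alpha\rho<1,\qquad \alpha\rho\le\phi(\lambda):=\frac{(1-\lambda)^2}{1-\lambda+2\lambda^2}.$$

The main result of [13], its Propositions 8, 9 and 10, is that the three algorithms converge to a saddle point whenever one exists. We prove this under A1 and A2, which cover all the cases stated there (Theorem 4 and Remark 5).

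The original argument has four stages. The model is lifted and dualized three times to identify the Gauss–Seidel steps with Davis–Yin maps. A separate computation shows that the Jacobi map is averaged. An inertial fixed point theorem is proved, following Alves et al. [2]. Finally, the solution is recovered from the fixed points, one algorithm at a time.

Other work shortens parts of this route. Aragón-Artacho and Torregrosa-Belén [3] analyze the Davis–Yin method directly and allow steps up to $4\beta$, as do Dao and Phan [8]. Maulén, Fierro and Peypouquet [12] give a compact treatment of inertial fixed point iterations, with convergence when $\alpha\rho<\phi(\lambda)$. Together with the reductions in [13], these results form the shortest earlier route that we know. That route still needs the reductions, the treatment of the Jacobi map and the recovery of the solution. For scalar steps and $B=-I$, without inertia, Salim et al. [14] obtain PD3O and its switched form from the Davis–Yin method, and Dai and Yan [7] derive descent inequalities for each of the two separately.

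Our proof rests on two observations. First, in suitable variables the three steps satisfy one inclusion, and the gradient produces the same error term in each of them. Second, the classical inertial energy [1, 2, 12] is a sum of two squares when its weight is chosen appropriately. This removes the usual argument for bounding it from below, as well as the auxiliary lemma on real sequences.

Several ingredients are borrowed. The seminorms below are those of [13] in other coordinates, and the new multiplier for Form I appears in [13, Section 5] for scalar steps. Convergence in a semidefinite metric, followed by a continuity argument, is used in [5, 6, 11]. The combination of cocoercivity with Young's inequality is standard [3, 9, 11].

In Section 2 we derive the common inclusion and the inequality it implies. Section 3 deals with inertia, and Section 4 proves convergence.

## 2 Deriving one inequality for the three steps

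We use only the following textbook facts [4].

- The subdifferential of a proper convex lower semicontinuous function is monotone and has a closed graph. Hence the same is true of $L$, whose linear part is skew-symmetric.
- For symmetric positive definite $H$ and $K$, the maps $(\partial f+H)^{-1}$ and $(\partial g+K)^{-1}$ are single-valued, everywhere defined and continuous.
- (Baillon–Haddad) $\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\beta\|\nabla h(x)-\nabla h(x')\|^2$ for all $x,x'$.

For a symmetric positive semidefinite matrix $P$, write $\langle u,u'\rangle_P=\langle Pu,u'\rangle$ and $\|u\|_P^2=\langle u,u\rangle_P$.

### 2.1 A common form for the Gauss–Seidel and Jacobi steps

To each step we attach a linear map $\Gamma$, a symmetric matrix $P$ and a number $\varepsilon\in\{0,1\}$:

$$\begin{array}{llll}
\text{Form I:}&\Gamma\omega=\big(x-r,\ z,\ y+M(A(x-r)+Bz)\big),&P=\begin{pmatrix}H&0&-A^t\\0&V_2&0\\-A&0&M^{-1}\end{pmatrix},&\varepsilon=1;\\[6mm]
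\text{Form II:}&\Gamma\omega=(x,\ z,\ y),&P=\begin{pmatrix}H&0&A^t\\0&V_2&0\\A&0&M^{-1}\end{pmatrix},&\varepsilon=0;\\[6mm]
\text{Jacobi:}&\Gamma\omega=\big(x,\ z,\ y-M(Ax+Bz)\big),&P=\begin{pmatrix}H&0&A^t\\0&K&B^t\\A&B&M^{-1}\end{pmatrix},&\varepsilon=0.
\end{array}$$

All three matrices have $H$ as their upper left block. Under A1 they are positive semidefinite, because their quadratic forms at $(x,z,y)$ are

$$\|x\|_{V_1}^2+\|z\|_{V_2}^2+\|Ax\mp M^{-1}y\|_M^2$$

for Forms I and II, and

$$\|x\|_{R_1}^2+\|z\|_{R_2}^2+\|Ax-Bz\|_M^2+\|Ax+Bz+M^{-1}y\|_M^2$$

for the Jacobi step.

Consider one step $\omega\mapsto\tilde\omega$, and set $\eta:=\tilde x$ in Form I, so that the gradient is always evaluated at $\eta$. Put $w:=\Gamma\omega$ and $\tilde u:=\Gamma\tilde\omega$, and let $\hat y$ be the third component of $\tilde u$. With $s:=(\tilde x,\tilde z,\hat y)$, the definition of $\Gamma$ gives

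$$\tilde u=s-\varepsilon\,(H^{-1}\nabla h(\eta),0,0). \tag{4}$$

▶ **Lemma 1.** *Assume A1, and let $v=(v_1,v_2,v_3):=P(w-\tilde u)$. For each of the three steps,*

$$v\in L(s)+(\nabla h(\eta),0,0),\qquad \eta=\tilde x+(1-\varepsilon)H^{-1}v_1. \tag{5}$$

*Moreover, $s=\Phi(Pw)$ for a continuous map $\Phi$ of $\mathbb R^{n+p+m}$ into itself.*

**Proof.** We rewrite each step in terms of $(a,b,c):=Pw$. The resulting formulas define $\Phi$ and show that it is continuous.

*Form I.* Here $(a,b,c)=\big(V_1(x-r)-A^t(y+MBz),\ V_2z,\ M^{-1}y+Bz\big)$. Thus

$$\tilde x=(\partial f+H)^{-1}a,\qquad \tilde y=M(c+A\tilde x),\qquad \tilde r=H^{-1}\nabla h(\tilde x),$$

$$\tilde z=(\partial g+K)^{-1}\big(b-B^t(\tilde y+MA(\tilde x-\tilde r))\big),\qquad \hat y=\tilde y+M\big(A(\tilde x-\tilde r)+B\tilde z\big).$$

Subtracting $P\tilde u$ from $(a,b,c)$ gives

$$v=\big(a-H\tilde x+\nabla h(\tilde x)+A^t\hat y,\ \ b-V_2\tilde z,\ \ -A\tilde x-B\tilde z\big).$$

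*Form II.* Here $(a,b,c)=(Hx+A^ty,\ V_2z,\ Ax+M^{-1}y)$. Thus

$$\tilde z=(\partial g+K)^{-1}(b-B^tMc),\qquad \hat y=M(c+B\tilde z),$$

$$\eta=H^{-1}(a-A^t\hat y),\qquad \tilde x=(\partial f+H)^{-1}\big(H\eta-A^t\hat y-\nabla h(\eta)\big), \tag{6}$$

and

$$v=\big(H(\eta-\tilde x),\ \ b-V_2\tilde z,\ \ -A\tilde x-B\tilde z\big).$$

*Jacobi.* Here $(a,b,c)=(V_1x-A^tMBz+A^ty,\ V_2z-B^tMAx+B^ty,\ M^{-1}y)$. Thus

$$\hat y=y=Mc,\qquad \tilde z=(\partial g+K)^{-1}(b-2B^t\hat y),$$

the formulas (6) hold again, and

$$v=\big(H(\eta-\tilde x),\ \ b-K\tilde z-B^t\hat y,\ \ -A\tilde x-B\tilde z\big).$$

In all three cases the formula for $\tilde x$ says that $v_1-A^t\hat y-\nabla h(\eta)\in\partial f(\tilde x)$. The formula for $\tilde z$ says that $v_2-B^t\hat y\in\partial g(\tilde z)$, where we use $K=V_2+B^tMB$ in Forms I and II. Together with the value of $v_3$, this is the inclusion in (5). The equation in (5) holds by definition in Form I, and follows from $v_1=H(\eta-\tilde x)$ in the other two cases. ◀

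### 2.2 The inequality

By analogy with (4), associate with a saddle point $s^*$ the point

$$u^*:=s^*-\varepsilon\,(H^{-1}\nabla h(x^*),0,0). \tag{7}$$

▶ **Lemma 2.** *Under A1, each of the three steps satisfies, for every saddle point $s^*$,*

$$\langle w-\tilde u,\ w-u^*\rangle_P\ \ge\ \Big(1-\frac{\tau}{4\beta}\Big)\|w-\tilde u\|_P^2,\qquad\text{where }\tau=\|H^{-1}\|. \tag{8}$$

**Proof.** Let $\Delta:=\nabla h(\eta)-\nabla h(x^*)$. By (2), (5) and the monotonicity of $L$, we have $\langle v,s-s^*\rangle\ge\langle\Delta,\tilde x-x^*\rangle$. Using (4) and (7), and then the equation in (5), we obtain

$$\begin{aligned}
\langle w-\tilde u,\tilde u-u^*\rangle_P&=\langle v,s-s^*\rangle-\varepsilon\langle v_1,H^{-1}\Delta\rangle\\
&\ge\langle\Delta,\tilde x-x^*\rangle-\varepsilon\langle v_1,H^{-1}\Delta\rangle\\
&=\langle\Delta,\eta-x^*\rangle-\langle v_1,H^{-1}\Delta\rangle .
\end{aligned}$$

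The parameter $\varepsilon$ has now disappeared. The first term on the last line is at least $\beta\|\Delta\|^2$. Since the upper left block of $P$ is $H$, we have $\|(H^{-1}\Delta,0,0)\|_P^2=\langle\Delta,H^{-1}\Delta\rangle\le\tau\|\Delta\|^2$. Hence

$$\langle v_1,H^{-1}\Delta\rangle=\big\langle w-\tilde u,(H^{-1}\Delta,0,0)\big\rangle_P\le\sqrt\tau\,\|\Delta\|\,\|w-\tilde u\|_P\le\beta\|\Delta\|^2+\frac{\tau}{4\beta}\|w-\tilde u\|_P^2 .$$

So $\langle w-\tilde u,\tilde u-u^*\rangle_P\ge-\frac{\tau}{4\beta}\|w-\tilde u\|_P^2$. Adding $\|w-\tilde u\|_P^2$ to both sides gives (8). ◀

## 3 Inertial-relaxed iterations in a seminorm

The next lemma involves only a sequence and a point.

▶ **Lemma 3.** *Let $P$ be symmetric positive semidefinite, let $\lambda\in[0,1[$, and let $\theta\in\,]0,1[$ satisfy $\theta\le\phi(\lambda)$. Given a sequence $(u^k)_{k\ge-1}$, put*

$$d^k:=u^k-u^{k-1},\qquad w^k:=u^k+\lambda d^k,\qquad e^k:=u^{k+1}-w^k.$$

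*Suppose that a point $u^*$ satisfies*

$$2\theta\,\langle e^k,w^k-u^*\rangle_P\le-\|e^k\|_P^2\qquad\text{for all }k\ge0. \tag{9}$$

*Then $\|e^k\|_P\to0$, and $\|w^k-u^*\|_P$ has a finite limit.*

**Proof.** We omit the subscript $P$; norms, bounds and limits all refer to the seminorm. Define

$$q^k:=(1-\lambda)(u^k-u^*)+\lambda d^k=(1-\lambda)(w^k-u^*)+\lambda^2d^k,\qquad E_k:=\|q^k\|^2+\lambda^2\|d^k\|^2 .$$

Then $d^{k+1}=\lambda d^k+e^k$ and $q^{k+1}=q^k+e^k$. Expand both squares in $E_{k+1}$, and then complete the square using $d^{k+1}-d^k=e^k-(1-\lambda)d^k$:

$$\begin{aligned}
E_{k+1}-E_k&=2(1-\lambda)\langle e^k,w^k-u^*\rangle+(1+\lambda^2)\|e^k\|^2+\lambda^2(1+\lambda)\big(2\langle e^k,d^k\rangle-(1-\lambda)\|d^k\|^2\big)\\
&=2(1-\lambda)\langle e^k,w^k-u^*\rangle+\frac{1-\lambda}{\phi(\lambda)}\|e^k\|^2-\frac{\lambda^2(1+\lambda)}{1-\lambda}\|d^{k+1}-d^k\|^2 .
\end{aligned}$$

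With (9), this gives

$$E_{k+1}+(1-\lambda)\Big(\frac1\theta-\frac1{\phi(\lambda)}\Big)\|e^k\|^2+\frac{\lambda^2(1+\lambda)}{1-\lambda}\|d^{k+1}-d^k\|^2\le E_k. \tag{10}$$

Every term is nonnegative, so $E_k$ converges and the other two terms on the left tend to zero. In particular $q^k$ and $\lambda d^k$ are bounded, and hence so is $u^k$.

We claim that $d^k\to0$. If $\lambda=0$, then $\theta<1=\phi(0)$, and (10) gives $d^{k+1}=e^k\to0$. If $\lambda>0$, then (10) gives $d^{k+1}-d^k\to0$. For each fixed $N\ge1$ we therefore have $u^{k+N}-u^k-Nd^k\to0$, so that $\limsup_k\|d^k\|\le\frac2N\sup_k\|u^k\|$. Letting $N\to\infty$ proves the claim.

It follows that $e^k=d^{k+1}-\lambda d^k\to0$. The second expression for $q^k$ then shows that $(1-\lambda)\|w^k-u^*\|\to\lim_k\sqrt{E_k}$. ◀

To relate this to earlier proofs, note that

$$E_k=(1-\lambda)\big(\|u^k-u^*\|_P^2-\lambda\|u^{k-1}-u^*\|_P^2\big)+\lambda(1+\lambda)\|d^k\|_P^2 .$$

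Up to the factor $1-\lambda$, this is the energy of [12] with its last weight fixed at the value it takes when $\theta=\phi(\lambda)$. The second difference in (10) also occurs in [12]. The shifted variable $q^k$ is familiar from the analysis of the heavy-ball method [10].

## 4 Convergence of the splitting algorithms

▶ **Theorem 4.** *Assume A1 and A2, and suppose that (2) has a solution. Let $\omega^{-1}$ and $\omega^0$ be arbitrary. Then the following sequence generated by (3) converges to a solution of (2):*

- *$(\tilde x^k,\tilde z^k,\tilde y^k-MA\tilde r^k)$, for Form I;*
- *$(\tilde x^k,\tilde z^k,\tilde y^k)$, for Form II and for the Jacobi version.*

**Proof.** Put $u^k:=\Gamma\omega^k$. Let $w^k,\tilde u^k,s^k,\eta^k,v^k$ be the quantities of Section 2 for the step $\omega_w^k\mapsto\tilde\omega^k$. Since $\Gamma$ is linear, (3) becomes

$$w^k=u^k+\lambda(u^k-u^{k-1}),\qquad e^k:=u^{k+1}-w^k=\rho(\tilde u^k-w^k).$$

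As $1-\frac{\tau}{4\beta}=\frac1{2\alpha}$, inequality (8) is exactly (9) with $\theta=\alpha\rho$. Lemma 3 therefore shows that $\|w^k-\tilde u^k\|_P\to0$, and that $\|w^k-u^*\|_P$ converges for every point $u^*$ associated with a saddle point by (7). Because $\|Pu\|\le\|P\|^{1/2}\|u\|_P$ for all $u$, we conclude that $v^k\to0$ and that $Pw^k$ is bounded.

Choose a subsequence along which $Pw^k$ converges. Along it, $s^k=\Phi(Pw^k)$ tends to some $s^*=(x^*,z^*,y^*)$, and the equation in (5) gives $\eta^k\to x^*$. Passing to the limit in the inclusion in (5) shows that $s^*$ is a saddle point.

Let $u^*$ be associated with this $s^*$. By (4), $\tilde u^k\to u^*$ along the subsequence, so $\|w^k-u^*\|_P\to0$ along it. The whole sequence $\|w^k-u^*\|_P$ converges, so its limit is zero. Thus $Pw^k\to Pu^*$, and the whole sequence $s^k=\Phi(Pw^k)$ converges, necessarily to $s^*$.

Finally, the multiplier in the statement equals $\hat y^k+Mv_3^k$ in Form I, $\hat y^k$ in Form II, and $\hat y^k-Mv_3^k$ in the Jacobi version. Since $v_3^k\to0$, it tends to $y^*$. ◀

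▶ **Remark 5.** Theorem 4 contains Propositions 8–10 of [13]. Their hypotheses on the matrices are A1, and the averagedness results behind them assume $\tau<2\beta$. Their condition H1 reads $\bar\rho=2\phi(\bar\lambda)$ with $\bar\lambda\in\,]0,1[$, and the algorithms allow $\lambda\in[0,\bar\lambda]$ and $\rho\in\,]0,\bar\rho/(2\alpha)]$. The function

$$\frac1{\phi(\lambda)}=1+\frac{\lambda(1+\lambda)}{(1-\lambda)^2}$$

is increasing on $[0,1[$. Hence $\alpha\rho\le\phi(\bar\lambda)\le\phi(\lambda)$ and $\phi(\bar\lambda)<1$, so A2 holds.

This includes the corner $\lambda=\bar\lambda$, $\rho=\bar\rho/(2\alpha)$, which the proof in the appendix of [13] does not reach because it uses $\lambda<\bar\lambda$. The case $\lambda=0$, $0<\rho<1/\alpha$ is included as well.

▶ **Remark 6.** Averagedness was not needed, but it follows from the same computation. In the proof of Lemma 2, replace the saddle point by a second step $w'\mapsto\tilde u'$, and take $\Delta=\nabla h(\eta)-\nabla h(\eta')$. With $\delta:=(w-\tilde u)-(w'-\tilde u')$, one obtains

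$$\langle\delta,w-w'\rangle_P\ge\Big(1-\frac{\tau}{4\beta}\Big)\|\delta\|_P^2 .$$

For $\tau<2\beta$, this says that $w\mapsto\tilde u$ is $\alpha$-averaged in the seminorm $\|\cdot\|_P$. The constant is that of [13, Propositions 3 and 5].

## 5 Conclusions

Under A1 and A2, the convergence of the two Gauss–Seidel algorithms and of the Jacobi algorithm follows from the inclusion (5), the inequality (8) and the energy estimate (10). The three methods differ only in the substitutions of Lemma 1.

The argument uses only the three facts listed at the start of Section 2. It therefore remains valid, in finite dimension, when $\partial f$ and $\partial g$ are replaced by maximal monotone operators and $\nabla h$ by a $\beta$-cocoercive map. We have not considered variable parameters or inexact steps, and we do not claim that the region in A2 is the largest possible.
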